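\documentclass{article}
\usepackage[total={6in,8in}]{geometry}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tx}{\tilde{x}}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{On the Universality of Random Features without Full Support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study which distributions of $(w,b)$ make the random features
$\sigma(w\cdot x+b)$ universal. Sun, Gilbert and Tewari proved that the induced
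reproducing kernel Hilbert space (RKHS) is universal when $\sigma$ is not a
polynomial and the distribution has full support, under growth and moment
conditions. We allow the support to be the closure of any connected open set.
In this class we find exactly the distributions that are universal for every
continuous non-polynomial activation. They are described by two geometric
conditions, their supports can have arbitrarily small volume, and it is enough
to test them on shifted and reflected ReLUs. For a fixed activation and a fixed
compact domain, we compute the closure of the RKHS whenever each singular point
of the activation has a positive probability of falling outside the range of the
pre-activation. We also prove that any support with an interior point suffices
for nowhere analytic activations and for activations such as softsign. These
results come from one regularity theorem: if a nonzero measure annihilates an
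open set of neurons, then the activation is real analytic at the extreme values
of their pre-activations on the support of the measure.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The random features method of \cite{Rahimi2007} fits a linear model to a
collection of nonlinear functions drawn at random. When these functions are the
nodes
\[
  \sigma(w\cdot x+b)\,,\qquad (w,b)\sim\mu\,,
\]
the result is a neural network whose hidden layer is never trained. The user
chooses the activation $\sigma$ and the feature distribution $\mu$, and these
two choices decide what the model can express.

The basic guarantee is the universality theorem of \citet[Theorem~1]{Sun2018}.
Suppose that $\sigma$ is continuous, is not a polynomial, and grows at most like
$|t|^k$. If $\mu$ has a finite moment of order $2k$ and its support is all of
$\R^{d+1}$, then the RKHS of the random feature is dense in the continuous
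functions on every compact set. Later work has weakened the other hypotheses and
strengthened the conclusion. \cite{Li2022} obtain uniform approximation by
finitely many features with a moment of order $k$. \cite{Neufeld2023} treat
Banach spaces of functions, including weighted Sobolev spaces, and
\cite{Darges2026} treats non-continuous distributions and complex-valued
activations. For general activations, all of these results still require full
support. In practice, however, parameters are often bounded, truncated or
constrained in sign, and biases are often coupled to weights. So we ask:
\emph{Which feature distributions retain the conclusion of the universality
theorem, and what can still be approximated when it fails?}

The closest earlier answers are sufficient conditions from the theory of
networks with restricted weights. \cite{Hornik1993} shows that it is enough to
have all weights near the origin, together with an interval of biases on which
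$\sigma$ is not a polynomial. If every bias is available, very small sets of
weights suffice \citep[Section~3]{Pinkus1999}. \cite{Stinchcombe1990} obtain
density with bounded parameters for spline and analytic activations, and
\cite{Stinchcombe1998} show that any open set of parameters suffices when
$\sigma$ is real analytic and not a polynomial. For particular activations and
distributions, sharp approximation rates are also known
\citep{Liu2025,Fu2026}. The results for general activations use a product
structure of the parameter set. One either differentiates in $w$ at $w=0$, or
uses all translates of a node. Neither is possible when the support stays away
from $w=0$ and contains no full line of biases.

In this paper we use a local argument, which works near any interior point of
the support. It is modelled on the support theorems for the Radon transform of
\cite{Strichartz1982} and \cite{Boman1987}, which correspond to the ReLU
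activation. We show that any point at which a continuous activation fails to be
analytic can play the role of the kink of ReLU, however weak or irregular the
singularity is.

We call $\mu$ \emph{solid} if its support is the closure of a connected open
set. Our contributions are the following.
\begin{enumerate}
\item For a continuous activation and a solid distribution, we identify the
closure of the RKHS under one geometric condition on the singular points of the
activation (Theorem~\ref{thm:closure}). This gives a necessary and sufficient
condition for universality. It contains the theorem of \cite{Sun2018}, and also
the results of \cite{Hornik1993} and \cite{Stinchcombe1998} quoted above for
continuous activations.
\item We remove the geometric condition for nowhere analytic activations and for
a class that includes ELU and softsign (Proposition~\ref{prop:local}), and we
show that it cannot be removed in general.
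\item We characterize the solid distributions that are universal for all
continuous non-polynomial activations (Theorem~\ref{thm:all}). Within this class
of distributions, this is the weakest possible replacement for full support. We
also characterize those that are universal for ReLU
(Proposition~\ref{prop:relu}).
\end{enumerate}

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:universality}
treats a fixed activation, and Section~\ref{sec:all} treats all activations at
once. Section~\ref{sec:examples} illustrates the results and shows why their
hypotheses are present. The proofs are collected in the appendices.

\section{Preliminaries on Feature Distributions}
\label{sec:prelim}

The input domain $\X$ is a nonempty compact subset of $\R^d$, and $C(\X)$
carries the supremum norm. Every activation $\sigma:\R\to\R$ is assumed to be
continuous. We write $\tx=(x,1)$, $\omega=(w,b)\in\R^{d+1}$ and
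$\sigma_\omega(x)=\sigma(\omega\cdot\tx)$. A feature distribution is a Borel
probability measure $\mu$ on $\R^{d+1}$, and $\Omega$ denotes its closed
support. The RKHS of the random feature $(\sigma,\mu)$ is
\[
  \mathcal{H}_{\sigma,\mu}=\Big\{x\mapsto\int\sigma(\omega\cdot\tx)g(\omega)
  \dd\mu(\omega): g\in L^2(\mu)\Big\}\,.
\]
Its definition requires some integrability. To keep this out of our statements,
we work with
\[
  \V_{\sigma,\mu}=\text{the closure in $C(\X)$ of }
  \operatorname{span}\{\sigma_\omega:\omega\in\Omega\}\,,
\]
and we call $(\sigma,\mu)$ \emph{universal on $\X$} if $\V_{\sigma,\mu}=C(\X)$.
The next lemma shows that this agrees with the usual notions. It is standard;
compare \cite{Micchelli2006}, \cite{Sun2018} and \cite{Darges2026}.

\begin{lemma}
\label{lem:spaces}
\leavevmode
\begin{enumerate}
\item If the map sending $x$ to the function $\omega\mapsto\sigma(\omega\cdot\tx)$
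is continuous from $\X$ to $L^2(\mu)$, then $\mathcal{H}_{\sigma,\mu}\subset
C(\X)$ and its closure is $\V_{\sigma,\mu}$.
\item If $\omega_1,\omega_2,\ldots$ are independent samples from $\mu$, then
almost surely the closed span of $\{\sigma_{\omega_i}\}$ is $\V_{\sigma,\mu}$.
\end{enumerate}
\end{lemma}

By dominated convergence, the hypothesis of the first part holds under the
growth and moment conditions of \cite{Sun2018}. It also holds whenever $\sigma$
or $\Omega$ is bounded.

\begin{definition}
A closed subset of $\R^{d+1}$ is solid if it is the closure of a nonempty
connected open set. The distribution $\mu$ is solid if $\Omega$ is. In that case
$U$ denotes such an open set, and
\[
  I_x=\{\omega\cdot\tx:\omega\in U\}\,.
\]
\end{definition}

The set $I_x$ is an open interval. It is the interior of the range of
$\omega\cdot\tx$ over $\Omega$, so it does not depend on the choice of $U$.
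Solid distributions include all distributions with full support, all log-concave
densities, and all continuous densities that are positive exactly on a connected
set.

A real number is a \emph{singular point} of $\sigma$ if $\sigma$ is not real
analytic on any neighborhood of it. The singular points form a closed set, and
we call the components of its complement the \emph{analytic intervals} of
$\sigma$. We write $\mathcal{P}_k$ for the polynomials on $\R^d$ of degree at
most $k$, with the conventions that the zero polynomial has degree $-1$ and
$\mathcal{P}_{-1}=\{0\}$. Finally, $B_r$ is the open ball of radius $r$ about
the origin of $\R^d$, and $B_\infty=\R^d$.

\section{Universality of Random Features with Restricted Support}
\label{sec:universality}

Restricting the support can destroy universality in two ways. Some inputs may
see only a polynomial part of the activation. Or a singularity of the activation
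may pass through the domain for every node that can be drawn.

\begin{definition}
Let $\mu$ be solid. The polynomial zone of $(\sigma,\mu)$ is
\[
  Z=\{x\in\X:\sigma\text{ coincides with a polynomial on }I_x\}\,.
\]
A number $c$ is pinned if
$\min_{x\in\X}\omega\cdot\tx\le c\le\max_{x\in\X}\omega\cdot\tx$ for every
$\omega\in\Omega$.
\end{definition}

Thus $c$ is not pinned exactly when the set $\{x:w\cdot x+b=c\}$ misses the
convex hull of $\X$ with positive probability. For instance, no number is pinned
if $\Omega$ contains two different points of the form $(0,b)$. Our first theorem
shows that there is no third obstruction, and it determines the effect of the
polynomial zone.

\begin{theorem}
\label{thm:closure}
Let $\sigma$ be continuous and let $\mu$ be solid. Assume that no singular point
of $\sigma$ is pinned. If $Z$ is empty, then $\V_{\sigma,\mu}=C(\X)$. Otherwise
$Z$ is compact, $\sigma$ coincides with a single polynomial on
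$\bigcup_{x\in Z}I_x$, and
\[
  \V_{\sigma,\mu}=\{f\in C(\X): f=p\text{ on $Z$ for some }p\in\mathcal{P}_k\}\,,
\]
where $k$ is the degree of that polynomial. In particular, $(\sigma,\mu)$ is
universal on $\X$ if and only if $Z$ is empty or is a finite set on which
$\mathcal{P}_k$ interpolates arbitrary values.
\end{theorem}

If $\Omega=\R^{d+1}$, then nothing is pinned and every $I_x$ is $\R$, so we
recover Theorem~1 of \cite{Sun2018}. Their proof relies on the density theorem
of \cite{Leshno1993}, which we do not use. In the setting of \cite{Hornik1993},
nothing is pinned and each $I_x$ contains the interval of biases. In the setting
of \cite{Stinchcombe1998}, there are no singular points.

With Lemma~\ref{lem:spaces}, the theorem gives the exact limiting error of the
random features model.

\begin{corollary}
\label{cor:limit}
Under the assumptions of Theorem~\ref{thm:closure}, let $\omega_1,\omega_2,
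\ldots$ be independent samples from $\mu$. Almost surely, for every
$f\in C(\X)$,
\[
  \lim_{N\to\infty}\ \inf_{c\in\R^N}\Big\Vert f-\sum_{i=1}^Nc_i\sigma_{\omega_i}
  \Big\Vert_{C(\X)}=\inf_{p\in\mathcal{P}_k}\ \max_{x\in Z}|f(x)-p(x)|\,,
\]
where the right side is read as $0$ if $Z$ is empty.
\end{corollary}

By duality, density is a question about the measures that annihilate the
features. The main step toward Theorem~\ref{thm:closure} is the following
property of such measures. It involves only an arbitrarily small neighborhood of
one parameter.

\begin{theorem}
\label{thm:regularity}
Let $\sigma$ be continuous, and let $\nu$ be a nonzero finite signed measure on
$\R^d$ with compact support $K$. Assume that
\[
  \int\sigma(\omega\cdot\tx)\dd\nu(x)=0
\]
for all $\omega$ in a neighborhood of $\omega_0$. Then neither
$\max_{x\in K}\omega_0\cdot\tx$ nor $\min_{x\in K}\omega_0\cdot\tx$ is a
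singular point of $\sigma$.
\end{theorem}

For ReLU, the second derivative of the integral in $b$ is a Radon transform of
$\nu$, and the statement amounts to the local support theorem of
\cite{Strichartz1982}. For a general activation, the integral mixes
contributions from all of $K$, and local data do not allow us to undo the
convolution with $\sigma$. We regard it instead as the Radon transform, in
dimension $d+1$, of the product $\dd\nu(x)\,\sigma(t)\dd t$. This shows that a
windowed Fourier transform of $\sigma$, multiplied by one of $\nu$, is
exponentially small. At a singular point, the first factor is not exponentially
small along some sequence of frequencies. At an extreme point of $K$, the second
factor cannot be exponentially small along any sequence.

For many activations, pinning turns out to be harmless. We say that $\sigma$ has
\emph{one kink} if it has exactly one singular point $c$, and its restrictions
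to $(-\infty,c]$ and $[c,\infty)$ both extend analytically past $c$. We call
these two restrictions its pieces.

\begin{proposition}
\label{prop:local}
Suppose that $\sigma$ is nowhere analytic, or that it has one kink and at least
one piece is not a polynomial. Then the conclusion of Theorem~\ref{thm:closure}
holds for every solid $\mu$ and every $\X$, with no assumption on pinning.

In particular, if $\sigma$ is nowhere analytic, or has one kink and no
polynomial piece, then $(\sigma,\mu)$ is universal on every compact set for
every $\mu$ whose support has an interior point.
\end{proposition}

The first statement covers ELU and SELU. The second covers softsign,
$t/(1+|t|)$, and every nowhere differentiable activation. So the property that
\cite{Stinchcombe1998} derive from analyticity also holds for a Baire generic
continuous function. The results of this section are proved in
Appendices~\ref{app:regularity} and~\ref{app:universality}.

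\section{Universality for All Non-Polynomial Activations}
\label{sec:all}

The theorem of \cite{Sun2018} has the useful feature that one condition on the
support serves every non-polynomial activation. We now find all solid
distributions with this property.

\begin{theorem}
\label{thm:all}
Let $\mu$ be solid and let $0<r\le\infty$. The following are equivalent.
\begin{enumerate}
\item[(i)] For every continuous non-polynomial $\sigma$, the random feature
$(\sigma,\mu)$ is universal on every compact subset of $B_r$.
\item[(ii)] The same holds for the activations $\relu(t-c)$ and $\relu(c-t)$,
for all $c\in\R$.
\item[(iii)] Both of the following conditions hold.
  \begin{enumerate}
  \item[(a)] For each $x\in B_r$, the function $w\cdot x+b$ is unbounded above
  and below on $\Omega$.
  \item[(b)] $\Omega$ is not contained in a cone $\{|b-c|\le R|w|\}$ with
  $c\in\R$ and $0\le R<r$.
  \end{enumerate}
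\end{enumerate}
\end{theorem}

In this sense ReLU is the most demanding activation. The activations in (ii)
grow linearly, so condition (iii) is already necessary within the growth class
of \cite{Sun2018}. Since $\V_{\sigma,\mu}$ increases with the support, (i) also
holds for any distribution, solid or not, whose support contains a solid set
satisfying (iii).

For convex supports, such as those of log-concave densities, condition (b) is
redundant, and the domain may be any compact convex set.

\begin{corollary}
\label{cor:convex}
Let $\X$ be convex, and let $\Omega$ be convex with nonempty interior. Then
$(\sigma,\mu)$ is universal on $\X$ for every continuous non-polynomial $\sigma$
if and only if $w\cdot x+b$ is unbounded above and below on $\Omega$ for each
$x\in\X$.
\end{corollary}

For ReLU itself, only the directions of the parameters matter.
\citet[Proposition~1]{Sun2018} prove universality when the support is a whole
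ellipsoid about the origin. The next criterion applies to the closure of any
connected, relatively open part of such an ellipsoid, as well as to every solid
distribution.

\begin{proposition}
\label{prop:relu}
Assume that the closure of $\{s\omega:s>0,\ \omega\in\Omega\}$ is solid, and let
$0<r\le\infty$. Then $(\relu,\mu)$ is universal on every compact subset of $B_r$
if and only if
\begin{enumerate}
\item $\mu\{w\cdot x+b>0\}>0$ for every $x\in B_r$;
\item $\mu\{w\cdot x+b<0\}>0$ for every $x\in B_r$, with at most one exception;
\item $\mu\{|b|>R|w|\}>0$ for every $0\le R<r$.
\end{enumerate}
\end{proposition}

For example, the uniform distribution on the hemisphere
$\mathbb{S}^d\cap\{b\ge0\}$ is universal on all compact sets, while the opposite
hemisphere fails at $x=0$. The necessity of the third condition, and of
condition (b) above, is a form of the non-uniqueness in the interior problem of
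tomography \citep[Chapter~VI]{Natterer1986}. See Appendix~\ref{app:all} for the
proofs.

\section{Examples}
\label{sec:examples}

We begin with two applications. For $0<\epsilon\le1$, let $\Omega$ be the
closure of the tube
\[
  \big\{(w,b):|w-2(1+b^2)^{1/4}e_1|<\epsilon e^{-b^2}\big\}\,.
\]
Its volume is $O(\epsilon^d)$, every weight in it has norm at least $1$, and
each weight is paired with only a bounded set of biases. So it contains none of
the product sets discussed in the introduction. On the tube, $b$ takes every
real value and $|w|=o(|b|)$ as $|b|\to\infty$. Hence condition (iii) of
Theorem~\ref{thm:all} holds with $r=\infty$, and every continuous non-polynomial
activation is universal on every compact set.

Next let $\mu$ be uniform on $[-1,1]^d\times[1,2]$, and let $\sigma$ be ReLU or
ELU. Nothing is pinned, and $I_x=(1-\Vert x\Vert_1,2+\Vert x\Vert_1)$. By
Theorem~\ref{thm:closure}, a continuous function can be approximated if and only
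if it agrees with an affine function on $\X\cap\{\Vert x\Vert_1\le1\}$.

The assumption on pinning cannot be dropped from Theorem~\ref{thm:closure}, even
when $\sigma$ is not a polynomial on any interval. Let $d=2$ and
$\sigma(t)=t\log|t|$. Let $\X$ be the closed disc of radius $4$, and let
$\Omega$ be any solid subset of $\{|b|\le|w|\}$. For $|b|\le A$, the mean of
$\log|A\cos\theta+b|$ over $\theta$ is $\log(A/2)$. We integrate this classical
identity in $b$ and use that $\sigma$ is odd. If $m_\rho$ is the uniform
probability measure on the circle of radius $\rho\ge1$, we obtain
\[
  \int\sigma(w\cdot x+b)\dd m_\rho(x)=b\Big(1+\log\frac{\rho|w|}{2}\Big)\,,
  \qquad |b|\le|w|\,,\ w\ne0\,.
\]
So $m_1-2m_2+m_4$ annihilates every feature, although $Z$ is empty. Softsign has
the same singular point and also has no polynomial piece, yet it is universal
for the same $\mu$ and $\X$. A criterion for the pinned case would therefore
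have to use finer information about the activation.

Finally, both parts of the definition of a solid set are needed in
Theorem~\ref{thm:all}. The disconnected set $\{|b|\ge1\}$ satisfies (iii), but
if $\sigma$ is supported in $(-1,1)$, then all features vanish at $x=0$. For
$d\ge2$, the cylinder $\{|w|=1\}$ is connected and satisfies (iii), but it has
no interior. With $\sigma=\sin$, all its features solve $\Delta f=-f$, and so do
their uniform limits on a ball, in the sense of distributions.

\section{Conclusion}

Among distributions supported on the closure of a connected open set, two
geometric conditions are exactly what is needed in place of full support. For a
single activation, universality can fail only through a polynomial zone or a
pinned singular point, and in the absence of pinning we know precisely which
functions are lost. We have not classified the activations that survive pinning,
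and our criteria do not cover disconnected or lower-dimensional supports. Our
results are also qualitative. It would be useful to know how the number of
features must grow as the support becomes thin.

\appendix

\section{Proof of the Regularity Theorem}
\label{app:regularity}

For a finite signed measure $\nu$ with compact support, we write
\[
  F_\nu(w,b)=\int\sigma(w\cdot x+b)\dd\nu(x)\,.
\]
This is a continuous function on $\R^{d+1}$. In the next three lemmas, $\sigma$
is continuous and compactly supported. For $\lambda>0$, $\eta\in\mathbb{C}$ and
$v\in\mathbb{C}^d$, define
\[
  T_\lambda(\eta)=\int e^{-\lambda t^2+i\lambda\eta t}\sigma(t)\dd t\,,\qquad
  G_\lambda(v)=\int e^{-\lambda|x|^2-i\lambda v\cdot x}\dd\nu(x)\,.
\]
Both are entire functions. The dot product on $\mathbb{C}^d$ is the bilinear
one, and $|\cdot|$ is the usual Hermitian norm.

These are Fourier--Bros--Iagolnitzer transforms, and the three lemmas adapt
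known techniques of analytic microlocal analysis. Lemma~\ref{lem:fbi} is a form
of the Bros--Iagolnitzer criterion for analyticity. Lemma~\ref{lem:product}
expresses the microlocal regularity of the Radon transform used by
\cite{Boman1987}; the Fourier slice identity in its proof also underlies
ridgelet analysis \citep{Sonoda2017}. Lemma~\ref{lem:halfspace} is the maximum
principle argument behind the theorems of H\"ormander and Kashiwara on the
boundary of a support; see \cite{Sjostrand1982}. We prove all three, since we
need the last one along an arbitrary sequence of frequencies.

\begin{lemma}
\label{lem:fbi}
Let $a,\rho>0$. Assume that for all sufficiently large $\lambda$ we have
$|T_\lambda(\eta)|\le e^{-a\lambda}$ on the complex disc $|\eta-1|\le\rho$. Then
$\sigma$ is real analytic near $0$.
\end{lemma}

\begin{proof}
For $s\in\mathbb{C}$, let
\begin{align*}
  W_\lambda(s)&=\int e^{i\lambda(t-s)-\lambda(t-s)^2}\big(1+i(t-s)\big)
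  \sigma(t)\dd t\\
  &=e^{-i\lambda s-\lambda s^2}\big[(1-is)T_\lambda(1-2is)
  +\lambda^{-1}T_\lambda'(1-2is)\big]\,.
\end{align*}
Choose $0<s_0\le\rho/4$ with $s_0+s_0^2\le a/2$. The hypothesis and Cauchy's
estimate for $T_\lambda'$ give $|W_\lambda(s)|\le Ce^{-a\lambda/2}$ for
$|s|\le s_0$ and large $\lambda$. For $\lambda$ in a bounded interval, the first
formula shows that $W_\lambda$ is uniformly bounded on this disc. So
$H(s)=\int_0^\infty W_\lambda(s)\dd\lambda$ converges absolutely and is
holomorphic for $|s|<s_0$.

For real $s$ and $\epsilon>0$, Fubini's theorem and the substitution
$u=\epsilon y$ give
\begin{align*}
  \re\int_0^\infty e^{-\epsilon\lambda}W_\lambda(s)\dd\lambda
  &=\int\sigma(s+u)\re\frac{1+iu}{\epsilon+u^2-iu}\dd u\\
  &=\int\frac{\epsilon\,\sigma(s+u)}{(\epsilon+u^2)^2+u^2}\dd u
  =\int\frac{\sigma(s+\epsilon y)}{(1+\epsilon y^2)^2+y^2}\dd y\,.
\end{align*}
Let $\epsilon\to0$. Dominated convergence on both sides yields
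$\re H(s)=\pi\sigma(s)$ for $-s_0<s<s_0$.
\end{proof}

\begin{lemma}
\label{lem:product}
Let $\delta>0$, and assume that $F_\nu(w,b)=0$ whenever $|w-w_0|\le\delta$ and
$|b|\le\delta$. Then there are $a,\rho>0$ such that, for all sufficiently large
$\lambda$,
\[
  |T_\lambda(\eta)|\,|G_\lambda(v)|\le e^{-a\lambda}\qquad
  \text{whenever }|\eta-1|\le\rho\text{ and }|v-w_0|\le\rho\,.
\]
\end{lemma}

\begin{proof}
We take $\lambda\ge1$. Constants $C$ do not depend on $\lambda$, $\eta$ or $v$.
For real $u$ and complex $\eta$,
\[
  e^{-\lambda u^2+i\lambda\eta u}=\Big(\frac{\lambda}{4\pi}\Big)^{1/2}
  \int_\R e^{-\lambda(\tau-\eta)^2/4}e^{i\lambda\tau u}\dd\tau\,.
\]
Applying this with $u=t$ and with $u=-x_1,\ldots,-x_d$, we get
\begin{equation}
\label{eq:product}
  T_\lambda(\eta)G_\lambda(v)=\Big(\frac{\lambda}{4\pi}\Big)^{(d+1)/2}
  \int_{\R^{d+1}}e^{-\lambda Q(\xi,\tau)}\Phi_\lambda(\xi,\tau)\dd\xi\dd\tau\,,
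\end{equation}
where
\[
  Q(\xi,\tau)=\frac{(\xi-v)\cdot(\xi-v)+(\tau-\eta)^2}{4}\,,\qquad
  \Phi_\lambda(\xi,\tau)=\iint e^{i\lambda(\tau t-\xi\cdot x)}
  \sigma(t)\dd t\dd\nu(x)\,.
\]
Let $C_0$ be the product of $\Vert\sigma\Vert_{L^1}$ and the total variation of
$\nu$. Then $|\Phi_\lambda|\le C_0$, and the substitution $t=w\cdot x+b$ gives
\begin{equation}
\label{eq:slice}
  \Phi_\lambda(\tau w,\tau)=\int F_\nu(w,b)e^{i\lambda\tau b}\dd b\,,\qquad
  \int|F_\nu(w,b)|\dd b\le C_0\,.
\end{equation}
We split the integral in Equation~\ref{eq:product} using the set
\[
  E=\{(\tau w,\tau):|w-w_0|\le\delta,\ |\tau-1|\le1/2\}\,,
\]
which contains a ball of some radius $\delta_1>0$ about $(w_0,1)$.

First consider the complement of $E$. Put $y=(\xi,\tau)-(w_0,1)$ and
$z=(v,\eta)-(w_0,1)$. If $\rho\le\delta_1/10$, then $|z|\le\delta_1/5\le|y|/5$,
and
\[
  4\re Q\ge|y|^2-2|y||z|-|z|^2\ge|y|^2/2\,.
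\]
So this part of the integral is bounded in modulus by
$C_0\int_{|y|\ge\delta_1}e^{-\lambda|y|^2/8}\dd y\le Ce^{-\lambda\delta_1^2/16}$.

On $E$ we substitute $\xi=\tau w$. By Equation~\ref{eq:slice} and the
hypothesis, this part of the integral equals
\begin{equation}
\label{eq:cone}
  \int_{|w-w_0|\le\delta}\int_{|b|>\delta}F_\nu(w,b)
  \left[\int_{1/2}^{3/2}\tau^de^{-\lambda(Q(\tau w,\tau)-i\tau b)}\dd\tau\right]
  \dd b\dd w\,.
\end{equation}
The integrand in brackets is entire in $\tau$. Let $L=1+(|w_0|+\delta)^2$ and
$h=2\delta/L$. We replace the segment $[1/2,3/2]$ by the other three sides of
the rectangle
\[
  \{\tau=p+iq\operatorname{sign}(b):1/2\le p\le3/2,\ 0\le q\le h\}\,.
\]
When $(v,\eta)=(w_0,1)$, at every point of this rectangle we have
\[
  \re\big(Q(\tau w,\tau)-i\tau b\big)
  =\frac{|pw-w_0|^2+(p-1)^2-q^2(1+|w|^2)}{4}+q|b|
  \ge\frac{(p-1)^2}{4}+\frac{q\delta}{2}\,.
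\]
On the three sides, this is at least $2a_1$, where
$a_1=\frac12\min\{1/16,h\delta/2\}$. Now $Q(\tau w,\tau)$ is a polynomial in
$(\tau,w,v,\eta)$ that does not involve $b$, and $(\tau,w)$ stays in a fixed
compact set. So if $\rho$ is small enough, the real part is at least $a_1$ on
the three sides, for all $w$ and $b$ in Equation~\ref{eq:cone} and all $v$ and
$\eta$ in the statement. The bracket is then at most $Ce^{-a_1\lambda}$ in
modulus, uniformly in $w$ and $b$. By Equation~\ref{eq:slice}, a bound of the
same form holds for the whole of Equation~\ref{eq:cone}.

Any $0<a<\min\{a_1,\delta_1^2/16\}$ absorbs the constants and the power of
$\lambda$ in Equation~\ref{eq:product} when $\lambda$ is large.
\end{proof}

\begin{lemma}
\label{lem:halfspace}
Assume that $\nu$ is supported in $\{x:w_0\cdot x\le0\}$. Let $a,\rho>0$ and
$\lambda_j\to\infty$, and assume that $|G_{\lambda_j}(v)|\le e^{-a\lambda_j}$
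for all $j$ and all $v\in\mathbb{C}^d$ with $|v-w_0|\le\rho$. Then
$0\notin\supp\nu$.
\end{lemma}

\begin{proof}
Let $\kappa=2+|w_0|$. Choose $\beta\in(0,1]$ with $\beta|w_0|\le\rho/2$, and
then $\epsilon\in(0,1]$ with $\kappa\epsilon\le\rho/2$ and
$\kappa^2\epsilon\le a\beta/4$. Fix $\lambda=\lambda_j$ and $u\in\R^d$ with
$|u|\le\epsilon$. Put $y=2u-\epsilon w_0$, so that $|y|\le\kappa\epsilon$, and
consider the entire function
\[
  g(\zeta)=G_\lambda(\zeta w_0+iy)
  =\int e^{-\lambda|x|^2+\lambda y\cdot x}\,e^{-i\lambda\zeta w_0\cdot x}
  \dd\nu(x)\,.
\]
If $\im\zeta\ge0$, the last exponential has modulus at most $1$ on $\supp\nu$.
Also $-|x|^2+y\cdot x\le|y|^2/4$. Hence
$|g|\le C_1e^{\lambda\kappa^2\epsilon^2/4}$ on the closed upper half-plane,
where $C_1$ is the larger of $1$ and the total variation of $\nu$. On the real
interval $[1-\beta,1+\beta]$, the hypothesis gives $|g|\le e^{-a\lambda}$. The
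harmonic measure of this interval at the point $i\epsilon$ is
\[
  \frac1\pi\int_{1-\beta}^{1+\beta}\frac{\epsilon}{p^2+\epsilon^2}\dd p
  \ge\frac{2\beta\epsilon}{5\pi}\ge\frac{\beta\epsilon}{8}\,.
\]
Since $g$ is bounded and holomorphic in the half-plane, $\log|g|$ is at most the
Poisson integral of its boundary values. Therefore
\[
  |g(i\epsilon)|\le C_1\exp\Big(\frac{\lambda\kappa^2\epsilon^2}{4}
  -\frac{\lambda a\beta\epsilon}{8}\Big)\le C_1e^{-\lambda a\beta\epsilon/16}\,.
\]
On the other hand,
$g(i\epsilon)=G_\lambda(2iu)=e^{\lambda|u|^2}\int e^{-\lambda|x-u|^2}\dd\nu(x)$.
So the functions
\[
  u\mapsto\Big(\frac{\lambda_j}{\pi}\Big)^{d/2}\int e^{-\lambda_j|x-u|^2}\dd\nu(x)
\]
tend to $0$ uniformly on $|u|\le\epsilon$. They also converge to $\nu$ as
distributions. Thus $\nu$ vanishes on $B_\epsilon$.
\end{proof}

We can now combine the three lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:regularity}]
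Replacing $\sigma(t)$ by $\sigma(-t)$ and $\omega_0$ by $-\omega_0$ exchanges
the two claims, so we treat the maximum. Write $\omega_0=(w_0,b_0)$, and let the
maximum $c$ be attained at $x_0\in K$. Translate $\nu$ by $-x_0$ and replace
$\sigma(t)$ by $\sigma(t+c)$. This replaces $F_\nu(w,b)$ by
$F_\nu(w,b+c-w\cdot x_0)$, and $c-w_0\cdot x_0=b_0$. So we may assume that for
some $\delta>0$,
\[
  0\in K\subset\{w_0\cdot x\le0\}\,,\qquad
  F_\nu(w,b)=0\quad\text{for }|w-w_0|\le\delta,\ |b|\le\delta\,,
\]
and we must show that $\sigma$ is analytic near $0$. Only the values of $\sigma$
on a bounded interval enter these statements. After multiplying by a continuous
cutoff, we may assume that $\sigma$ has compact support.

Let $a$ and $\rho$ be given by Lemma~\ref{lem:product}, and suppose that $0$ is
a singular point. By Lemma~\ref{lem:fbi}, there are $\lambda_j\to\infty$ and
$\eta_j$ with $|\eta_j-1|\le\rho$ and
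$|T_{\lambda_j}(\eta_j)|>e^{-a\lambda_j/2}$. For large $j$,
Lemma~\ref{lem:product} then gives $|G_{\lambda_j}(v)|\le e^{-a\lambda_j/2}$
whenever $|v-w_0|\le\rho$. By Lemma~\ref{lem:halfspace}, $0\notin K$, which is a
contradiction.
\end{proof}

\section{Proof of Universality with Restricted Support}
\label{app:universality}

By the Hahn--Banach and Riesz theorems, a closed subspace of $C(\X)$ is
determined by the finite signed measures on $\X$ that annihilate it. A measure
$\nu$ annihilates $\V_{\sigma,\mu}$ if and only if $F_\nu=0$ on $\Omega$.

\begin{proof}[Proof of Lemma~\ref{lem:spaces}]
In the first part, functions in $\mathcal{H}_{\sigma,\mu}$ are continuous by the
Cauchy--Schwarz inequality. The $L^2(\mu)$ norm of
$\omega\mapsto\sigma(\omega\cdot\tx)$ is bounded on $\X$, so $F_\nu\in L^2(\mu)$
and Fubini's theorem applies. Thus $\nu$ annihilates $\mathcal{H}_{\sigma,\mu}$
if and only if $\int F_\nu g\dd\mu=0$ for all $g\in L^2(\mu)$. Since $F_\nu$ is
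continuous, this means that $F_\nu=0$ on $\Omega$.

For the second part, the samples are almost surely dense in $\Omega$, and the
map $\omega\mapsto\sigma_\omega$ is continuous into $C(\X)$.
\end{proof}

The next lemma is the classical argument for analytic activations; compare
\cite{Stinchcombe1998} and \cite{Pinkus1999}.

\begin{lemma}
\label{lem:moments}
Let $\nu\ne0$ have compact support $K$, and let $F_\nu=0$ on a nonempty open set
$U$. Assume that an analytic interval $J$ contains $\omega\cdot\tx$ for all
$\omega\in U$ and $x\in K$. Then $\sigma$ is a polynomial on $J$, and $\nu$
annihilates $\mathcal{P}_k$, where $k$ is its degree.
\end{lemma}

\begin{proof}
The set $D=\{\omega:\omega\cdot\tx\in J\text{ for all }x\in K\}$ is open and
convex, and it contains both $U$ and $\{0\}\times J$. Since $\sigma$ extends
holomorphically to a complex neighborhood of $J$, the function $F_\nu$ is real
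analytic on $D$. It therefore vanishes on $D$. For each multi-index $\alpha$ and
each $b\in J$,
\[
  0=\partial_w^\alpha F_\nu(0,b)=\sigma^{(|\alpha|)}(b)\int x^\alpha\dd\nu(x)\,.
\]
If $\sigma$ were not a polynomial on $J$, all moments of $\nu$ would vanish, and
the Weierstrass theorem would give $\nu=0$. So $\sigma$ is a polynomial of some
degree $k$ on $J$, and the moments of order at most $k$ vanish.
\end{proof}

The part of the argument shared by Theorem~\ref{thm:closure} and
Proposition~\ref{prop:local} is as follows.

\begin{lemma}
\label{lem:reduction}
Let $\mu$ be solid. The conclusion of Theorem~\ref{thm:closure} holds under the
following two conditions.
\begin{enumerate}
\item[(A)] If $Z$ is nonempty, one analytic interval contains $I_x$ for all
$x\in Z$.
\item[(B)] There do not exist a nonzero measure $\nu$ annihilating
$\V_{\sigma,\mu}$ and a singular point $c$ such that
\begin{equation}
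\label{eq:straddle}
  \min_{x\in\supp\nu}\omega\cdot\tx<c<\max_{x\in\supp\nu}\omega\cdot\tx
  \qquad\text{for all }\omega\in U\,.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\nu\ne0$ annihilate $\V_{\sigma,\mu}$, and let $K$ be its support. The
functions $m(\omega)=\min_{x\in K}\omega\cdot\tx$ and
$M(\omega)=\max_{x\in K}\omega\cdot\tx$ are continuous. By
Theorem~\ref{thm:regularity}, their values on $U$ are never singular points.
Since $U$ is connected, each of $m(U)$ and $M(U)$ lies in a single analytic
interval. If these two intervals were different, a singular point between them
would satisfy Equation~\ref{eq:straddle}. So they are the same interval $J_\nu$,
and $I_x\subset J_\nu$ for all $x\in K$. By Lemma~\ref{lem:moments}, $\sigma$ is
a polynomial on $J_\nu$, and hence $K\subset Z$. If $Z$ is empty, no such $\nu$
exists, and $\V_{\sigma,\mu}=C(\X)$.

Now let $Z$ be nonempty, and let $J$ be the interval in (A). By the identity
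theorem, $\sigma$ is a polynomial on all of $J$, say of degree $k$. Since $I_x$
is open,
\[
  Z=\{x\in\X:I_x\subset J\}
  =\{x\in\X:\omega\cdot\tx\in\overline{J}\text{ for all }\omega\in\Omega\}\,.
\]
So $Z$ is compact. Let $\mathcal{A}$ be the space of $f\in C(\X)$ that agree on
$Z$ with an element of $\mathcal{P}_k$. It is closed, being the preimage of a
finite-dimensional space under restriction to $Z$. It contains $\sigma_\omega$
for every $\omega\in\Omega$, so $\V_{\sigma,\mu}\subset\mathcal{A}$. Conversely,
for $\nu$ as above, the inclusion $K\subset Z$ forces $J_\nu=J$. Then $\nu$ is
supported in $Z$ and annihilates $\mathcal{P}_k$, so it annihilates
$\mathcal{A}$. Hence $\V_{\sigma,\mu}=\mathcal{A}$.

By the Tietze extension theorem, $\mathcal{A}=C(\X)$ if and only if the
restrictions of $\mathcal{P}_k$ fill $C(Z)$. This requires $Z$ to be finite, and
it is then the interpolation property in the statement.
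\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:closure}]
For $x\in Z$, the interval $I_x$ lies in an analytic interval. If two points
$x,y\in Z$ gave different analytic intervals, some singular point $c$ would lie
between $\omega\cdot\tx$ and $\omega\cdot\tilde{y}$ for all $\omega\in U$. Since
$U$ is dense in $\Omega$, the point $c$ would be pinned. This proves (A).
Equation~\ref{eq:straddle} would also make $c$ pinned, which proves (B).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:limit}]
By Lemma~\ref{lem:spaces}, almost surely the limit equals the distance from $f$
to $\V_{\sigma,\mu}$ for all $f$. If $Z$ is empty, this distance is $0$.
Otherwise it is at least the right side, by Theorem~\ref{thm:closure}. For the
reverse inequality, let $p\in\mathcal{P}_k$, and extend $(f-p)|_Z$ to a function
$e\in C(\X)$ with the same norm. Then $f-e\in\V_{\sigma,\mu}$.
\end{proof}

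\begin{proof}[Proof of Proposition~\ref{prop:local}]
If $\sigma$ is nowhere analytic, then $Z$ is empty, and
Theorem~\ref{thm:regularity} excludes every nonzero annihilating measure.

Suppose that $\sigma$ has one kink. After shifting the biases, we may assume
that it is at $0$. Let $\sigma_+$ and $\sigma_-$ be the analytic extensions of
the right and left pieces, with Taylor coefficients $a_n^+$ and $a_n^-$ at $0$.
Condition (A) of Lemma~\ref{lem:reduction} holds because at most one piece is a
polynomial. To prove (B), suppose that a nonzero annihilating measure $\nu$
satisfies Equation~\ref{eq:straddle} with $c=0$.

For fixed $\omega\in U$, the function
\[
  s\mapsto\int_{\omega\cdot\tx\ge0}\sigma_+(s\,\omega\cdot\tx)\dd\nu(x)
  +\int_{\omega\cdot\tx<0}\sigma_-(s\,\omega\cdot\tx)\dd\nu(x)
\]
is real analytic on an open interval containing $[0,\infty)$. For $s>0$ it
equals $F_\nu(s\omega)$, so it vanishes near $s=1$, and hence identically. For
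$j\ge1$, define
\[
  A_j^\pm(\omega)=\int_{\pm\omega\cdot\tx>0}(\omega\cdot\tx)^j\dd\nu(x)\,.
\]
The Taylor coefficients at $s=0$ give $a_n^+A_n^++a_n^-A_n^-=0$ on $U$ for all
$n\ge1$. Since $\partial_bA_j^\pm=jA_{j-1}^\pm$ for $j\ge2$, we obtain
\[
  a_n^+A_j^++a_n^-A_j^-=0\quad\text{on }U\,,\qquad 1\le j\le n\,.
\]
One piece is not a polynomial, so $(a_n^+,a_n^-)\ne0$ for infinitely many $n$.
Normalize these vectors and pass to a convergent subsequence. The limit is a
unit vector $(\alpha^+,\alpha^-)$ with $\alpha^+A_j^++\alpha^-A_j^-=0$ on $U$
for all $j\ge1$. By the Weierstrass theorem, every continuous $\varphi$ with
$\varphi(0)=0$ satisfies
\[
  \alpha^+\int_{\omega\cdot\tx>0}\varphi(\omega\cdot\tx)\dd\nu(x)
  +\alpha^-\int_{\omega\cdot\tx<0}\varphi(\omega\cdot\tx)\dd\nu(x)=0\,,
  \qquad\omega\in U\,.
\]
Fix $\omega_0\in U$, and let $m_0<0<M_0$ be the extreme values of
$\omega_0\cdot\tx$ on $\supp\nu$. If $\alpha^+\ne0$, take
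$\varphi(t)=\relu(t-M_0)$. Then $\int\varphi(\omega\cdot\tx)\dd\nu(x)=0$ on $U$.
Theorem~\ref{thm:regularity}, applied to the activation $\varphi$, says that
$\varphi$ is analytic near $M_0$, which is false. If $\alpha^-\ne0$, the choice
$\varphi(t)=\relu(m_0-t)$ gives the same contradiction. This proves (B).

For the last statement, apply the first to the uniform distribution on a ball
contained in $\Omega$. Its polynomial zone is empty.
\end{proof}

\section{Proof of the Characterization of Feature Distributions}
\label{app:all}

We first construct the measure that makes the cone condition necessary. It is
the usual radial example for the interior problem of tomography
\citep{Natterer1986}. We use the Paley--Wiener--Schwartz theorem in the
following form: an entire function on $\mathbb{C}^d$ bounded by
$Ce^{R'|\im\zeta|}$ is the Fourier transform of a distribution supported in
$\overline{B_{R'}}$ \citep[Theorem~7.3.1]{Hormander1990}.

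\begin{lemma}
\label{lem:interior}
For $0\le R<R'<\infty$, there is a nonzero finite signed measure $\nu$ supported
in $\overline{B_{R'}}$ such that $\int\relu(w\cdot x+b)\dd\nu(x)=0$ whenever
$|b|\le R|w|$.
\end{lemma}

\begin{proof}
Let $\psi\ne0$ be a smooth, real, even function with compact support in
$\{R<|t|<R'\}$, and let $g=\psi''$. The Fourier transform $\hat{g}$ is even and
entire, and $|\hat{g}(\tau)|\le Ce^{R'|\im\tau|}$. So
$\hat{g}(\tau)=\Gamma(\tau^2)$ for an entire function $\Gamma$. If
$\zeta\in\mathbb{C}^d$ and $\tau^2=\zeta\cdot\zeta$, then
\[
  2(\im\tau)^2=|\zeta\cdot\zeta|-\re(\zeta\cdot\zeta)
  \le|\zeta|^2-|\re\zeta|^2+|\im\zeta|^2=2|\im\zeta|^2\,.
\]
Hence $\Gamma(\zeta\cdot\zeta)$ is the Fourier transform of a distribution $\nu$
supported in $\overline{B_{R'}}$. On $\R^d$ this transform equals
$\hat{g}(|\xi|)$, which is real, even, integrable and not identically zero. So
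$\nu$ is a nonzero measure with a real continuous density.

For a unit vector $\theta$, the image of $\nu$ under $x\mapsto\theta\cdot x$ has
Fourier transform $\hat{g}$, so its density is $g$. For $w\ne0$ and
$|b|\le R|w|$, integration by parts gives
\[
  \int\relu(w\cdot x+b)\dd\nu(x)=|w|\int\relu(t+b/|w|)\,\psi''(t)\dd t
  =|w|\,\psi(-b/|w|)=0\,.
\]
If $w=0$, then $b=0$ and the integrand vanishes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Statement (ii) is a special case of (i).

Assume (ii). If $\omega\cdot\tx\le c$ on $\Omega$ for some $x\in B_r$, then all
features of $\relu(t-c)$ vanish at $x$. If $\omega\cdot\tx\ge c$ on $\Omega$,
the same is true for $\relu(c-t)$. Both contradict (ii), so (a) holds. Suppose
that $\Omega\subset\{|b-c|\le R|w|\}$ with $R<r$, and choose $R'\in(R,r)$. The
measure of Lemma~\ref{lem:interior} annihilates all features of $\relu(t-c)$ on
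the compact set $\overline{B_{R'}}\subset B_r$. This also contradicts (ii), so
(b) holds.

Assume (iii). Let $\sigma$ be continuous and not a polynomial, and let
$\X\subset B_r$ be compact. Then $\X\subset\overline{B_R}$ for some $R<r$. A
pinned number $c$ would satisfy $|b-c|\le R|w|$ on $\Omega$, which (b) excludes.
By (a), $I_x=\R$ for all $x\in\X$, so $Z$ is empty. Theorem~\ref{thm:closure}
now gives (i).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:convex}]
Necessity follows as for condition (a) above. For sufficiency, note that
$\Omega$ is solid and $Z$ is empty, so it remains to show that no number $c$ is
pinned. Suppose that $c$ is pinned, and let $\omega_1,\ldots,\omega_n\in\Omega$.
Each convex combination $\omega$ of these points lies in $\Omega$, and so
satisfies $\max_{x\in\X}\omega\cdot\tx\ge c$. By the minimax theorem for a
biaffine function on two compact convex sets, some $x\in\X$ has
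$\omega_i\cdot\tx\ge c$ for all $i$. By compactness of $\X$, a single $x$ has
$\omega\cdot\tx\ge c$ for all $\omega\in\Omega$. This contradicts the
hypothesis.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:relu}]
ReLU is positively homogeneous, so replacing $\Omega$ by the closed cone in the
statement does not change $\V_{\relu,\mu}$. Each of the three conditions says
that $\Omega$ meets certain open cones, so they do not change either. Since
every nonempty closed set is the support of a distribution, we may assume that
$\mu$ is solid.

If the first condition fails at $x$, all features vanish at $x$. If the second
fails at two points, all features are affine on the segment joining them. If the
third fails, Lemma~\ref{lem:interior} gives a nonzero annihilating measure on a
compact subset of $B_r$. So the conditions are necessary.

Conversely, assume all three, and let $\X\subset B_r$ be compact. The only
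singular point of ReLU is $0$, and the third condition shows that it is not
pinned. The polynomial zone is $Z=\{x\in\X:0\notin I_x\}$. By the first two
conditions, $Z$ is empty, or it is a single point $x$ with
$I_x\subset(0,\infty)$. In the latter case $k=1$, and $\mathcal{P}_1$
interpolates any value at one point. In both cases Theorem~\ref{thm:closure}
gives universality.
\end{proof}

\end{document}
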